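# On the sets that solve single facility location problems with average distances

Claude

*Autonomous unpublished manuscript*

**Abstract** We study single facility location problems with average distances in a separable Banach space $X$. The known description of their solution set by normal cones involves one multiplier per demand point. We replace it by a description through metric intervals that needs only one suitably chosen solution, and we prove a converse. For a fixed norm in finite dimension, the solution sets are exactly the nonempty intersections of metric intervals. This fails for some equivalent norm on every infinite-dimensional $X$. If unbounded demand is allowed, $X$ has an equivalent norm for which every nonempty bounded closed convex set is a solution set if and only if $X^*$ is separable and $\dim X\neq2$. When several average distances are combined by a monotone norm, the exception $\dim X=2$ disappears. Finally, as the norm on $\mathbb R^n$ varies, the solution sets of demands with connected support are exactly the nonempty compact convex sets of dimension at most $\max\{0,n-2\}$. For convex support the same holds with $\max\{0,n-3\}$.

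**Mathematics Subject Classification** 90B85 · 90C46 · 46B20 · 52A21

## 1 Introduction

The Fermat–Weber problem asks for a point minimizing a weighted sum of distances to finitely many demand points. When the demand is random or spread over a region, the sum becomes an integral. If the norm is not strictly convex there may be many optimal locations, and a planner with secondary criteria needs to know all of them.

Durier and Michelot [4] showed that, for finite demand, the solution set is an *elementary convex set*: an intersection of translated normal cones, selected by dual vectors whose weighted sum vanishes. Durier [3] treated more general objectives. Puerto and Rodríguez-Chía [12, Theorems 4.1 and 5.1] carried this description over to average distances in separable Banach spaces, both for one demand measure (the basic model) and for a monotone norm of several average distances (the extended model). Later descriptions, for gauges [9], product norms [2] and distances to convex sets [8], concern finitely many demand facilities and also rest on dual vectors. A purely metric description is known in a special case. If the demand points can be paired so that the metric intervals of the pairs have a common point, then the solution set is the intersection of these intervals, see Martini et al. [10].

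This leaves two questions for average distances. Can the multipliers be removed for arbitrary demand? And which sets actually occur as solution sets? Related work for finite demand includes the study of the shape of the solution set in [9,10], and the result of Comăneci and Plastria [1, Theorem 6.3] on the points that can be made optimal by adding one demand point.

We answer the first question in the generality of [12], where the norm may depend on the demand point. The solution set is recovered from the metric intervals joining each demand point to its image under homotheties centered at one suitably chosen solution. In $\mathbb R^n$ a single homothety of ratio $-n$ suffices.

For the second question we assume that all demand points use the same norm. In finite dimension, a nonempty set is a solution set exactly when it is an intersection of metric intervals. In infinite dimension the equivalence holds for sets of finite asymmetry, and this restriction cannot be dropped. We then determine the spaces in which one norm produces every nonempty bounded closed convex set as a solution set. The answer resembles the one for Mazur's problem on intersections of balls [6,11], but the plane is an exception. Lastly, we find all the shapes that connected or convex demand can produce in $\mathbb R^n$. In particular, for every norm the solution is unique if the demand has connected support in the plane, or convex support in $\mathbb R^3$.

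Section 2 fixes the notation. Section 3 contains the description by intervals, its converse and its limits. Section 4 deals with norms that realize all convex sets, Sect. 5 with the extended model, and Sect. 6 with connected and convex demand. Section 7 lists some open questions.

## 2 Basic tools and notation

Let $X\ne\{0\}$ be a real separable Banach space with dual $X^*$, and let $\gamma$ be a continuous norm on $X$ with dual unit ball $B^o$.

1. For $p\in B^o$, the normal cone to $B^o$ at $p$ is $N(p)=\{x:\langle p,x\rangle=\gamma(x)\}$. Thus $x\in N(p)$ if and only if $p\in\partial\gamma(x)$.
2. We call $N(p)$ *solid* if it has interior points. At such points $p$ is the derivative of $\gamma$. Hence solid cones with different $p$ have disjoint interiors, and there are at most countably many.
3. The *metric interval* (or $d$-segment) between $a$ and $b$ is
$$[a,b]_\gamma=\{x:\gamma(x-a)+\gamma(b-x)=\gamma(b-a)\}.$$
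4. For $x_0\in X$ and $R>0$ we put $h_{x_0,R}(x)=x_0-R(x-x_0)$. A convex set $K$ has *finite asymmetry* if $K\subseteq h_{x_0,R}(K)$ for some $x_0\in K$ and $R>0$.

A bounded convex set with an interior point relative to its closed affine hull has finite asymmetry. In $\mathbb R^n$, the Minkowski–Radon theorem (see [7]) states that $K\subseteq h_{x_0,n}(K)$ when $K$ is compact and convex with centroid $x_0$. For an $n$-simplex no smaller ratio works, whatever the center.

**Lemma 2.1** *Every nonempty closed convex set $K\subseteq X$ contains a point $x_0$ such that $\bigcup_{R>0}\big(K\cap h_{x_0,R}(K)\big)$ is dense in $K$.*

*Proof* Take a sequence $(x_k)_{k\ge1}$ dense in $K$, and $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_k\|x_k\|<\infty$. Let $x_0=\sum\lambda_kx_k$. For each $k$ we have $x_0=\lambda_kx_k+(1-\lambda_k)y_k$ with $y_k\in K$. Hence $x_k=h_{x_0,R}(y_k)$ for $R=(1-\lambda_k)/\lambda_k$. □

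**Lemma 2.2**

1. *If $p\in\partial\gamma(b-a)$, then $[a,b]_\gamma=(a+N(p))\cap(b-N(p))$.*
2. *Let $h=h_{x_0,R}$ and $x=h(y)$, so that $x+Ry=(1+R)x_0$. Then $x\in[t,h(t)]_\gamma$ if and only if*
$$\gamma(x-t)+R\,\gamma(y-t)=(1+R)\,\gamma(x_0-t).\tag{1}$$
3. *If $\gamma(\cdot-t)$ is affine on a convex set $K$, then $K\subseteq t+N(p)$ for some $p\in B^o$.*

*Proof* The first assertion is the equality case of $\gamma(x-a)+\gamma(b-x)\ge\langle p,x-a\rangle+\langle p,b-x\rangle=\gamma(b-a)$. The second follows from $h(t)-x=R(y-t)$ and $h(t)-t=(1+R)(x_0-t)$.

For the third, let $\bar x$ be the mean of $x_1,\dots,x_k\in K$ and let $p\in\partial\gamma(\bar x-t)$. The nonnegative numbers $\gamma(x_i-t)-\langle p,x_i-t\rangle$ have mean zero, so they vanish. The weak* compact sets $\partial\gamma(x-t)$, $x\in K$, thus have the finite intersection property, and hence a common element. □

## 3 The basic model. Description by metric intervals

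Let $\mu$ be a $\sigma$-finite Borel measure on $X$, let $T$ be a Borel set with $\mu(T)>0$, and let $\gamma_t$ be a continuous norm for each $t\in T$. We assume that $t\mapsto\gamma_t(x-t)$ is integrable on $T$ for every $x$. The basic model of [12] is
$$\inf_{x\in X}\ \phi(x):=\int_T\gamma_t(x-t)\,\mu(\mathrm dt).\qquad(P_\phi(T))$$
Its solution set $M_\phi(T)$ is convex. By Fatou's lemma it is closed and contains no ray, so it is compact when $\dim X<\infty$.

In the *single norm case*, all $\gamma_t$ equal one equivalent norm $\gamma$, the measure $\mu$ is finite and nonzero with finite first moment, and $T$ is its support. We then call $\mu$ a *demand* and write $M(\gamma,\mu)$ for the solution set, which is bounded.

**Lemma 3.1** *Suppose $M_\phi(T)\neq\emptyset$, and let $T'$ be the set of those $t\in T$ for which $\gamma_t(\cdot-t)$ is affine on $M_\phi(T)$. Then $\mu(T\setminus T')=0$. In the single norm case, $T'=T$.*

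*Proof* For optimal $x$ and $y$, the function
$$t\mapsto\gamma_t(x-t)+\gamma_t(y-t)-2\gamma_t\big(\tfrac{x+y}2-t\big)$$
is nonnegative and has integral zero. By continuity and convexity of $\gamma_t$, we have $t\in T'$ exactly when it vanishes at $t$ for all $x,y$ in a fixed countable dense subset of $M_\phi(T)$. So $T'$ has full measure. In the single norm case $T'$ is also closed, and therefore equals the support. □

**Definition 3.1** For $x_0\in M_\phi(T)$ and $R>0$, let
$$J(x_0,R):=\bigcap_{t\in T'}\,[\,t,\ x_0+R(x_0-t)\,]_{\gamma_t}.$$

Theorem 4.1 of [12] writes $M_\phi(T)$ as an intersection of cones $t+N_t(q(t))$, for a multiplier $q$ with $\int q\,\mathrm d\mu=0$. By Lemma 2.2(1), each interval above lies in the corresponding cone, but it is defined without knowing $q$.

**Theorem 3.1** *Let $M=M_\phi(T)\ne\emptyset$. For every $x_0\in M$ and $R>0$,*
$$J(x_0,R)=M\cap h_{x_0,R}(M).\tag{2}$$
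*Consequently:*

1. *$M=cl\,\bigcup_{R>0}J(x_0,R)$ for some $x_0\in M$.*
2. *$M=J(x_0,R)$ for some $x_0\in M$ and $R>0$ if and only if $M$ has finite asymmetry.*
3. *If $X=\mathbb R^n$ and $x_0$ is the centroid of $M$, then $M=J(x_0,n)$.*

*Proof* Write $x=h_{x_0,R}(y)$. If $x,y\in M$, then (1) holds for $\gamma_t$ whenever $t\in T'$, so $x\in J(x_0,R)$. Conversely, if $x\in J(x_0,R)$, integrating (1) gives $\phi(x)+R\phi(y)=(1+R)\phi(x_0)$. Since $x_0$ is optimal, so are $x$ and $y$. This proves (2). The three assertions follow from Lemma 2.1, the definition of finite asymmetry and the Minkowski–Radon theorem, respectively. □

**Example 3.1** Let $X=\ell_1$ with its usual norm, and let $\mu$ be the law of $t=(\pm2^{-k})_{k\ge1}$ with independent fair signs. Minimizing coordinatewise gives $M=\{x:|x_k|\le2^{-k}\ \forall k\}$, which is $J(0,1)$. The multiplier is forced to be $q(t)=(-\operatorname{sign}t_k)_k$. Distinct values of $q$ are at distance $2$ in $\ell_\infty$ and $\mu$ has no atoms, so $q$ is not strongly measurable. Here the cone description must be read with weak* integrals, whereas Theorem 3.1 applies as it stands.

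We now turn to the converse. Note that condition (b) below contains no balance condition on the functionals.

**Theorem 3.2** *Let $\gamma$ be an equivalent norm and let $K$ be a nonempty bounded closed convex set of finite asymmetry. The following are equivalent:*

(a) *$K=M(\gamma,\mu)$ for some demand $\mu$.*

(b) *$K$ is an intersection of sets $t+N(p)$, with $t\in X$ and $p\in B^o$.*

(c) *$K$ is an intersection of metric intervals.*

(d) *$K=M(\gamma,\mu)$ for a demand concentrated on a countable set.*

*The implication (c)⇒(d) does not need finite asymmetry. In particular, if $\dim X<\infty$, the solution sets are exactly the nonempty intersections of metric intervals.*

*Proof* Theorem 3.1 gives (a)⇒(c), and (d)⇒(a) is trivial. Lemma 2.2(1) gives (c)⇒(b), because $-N(p)=N(-p)$.

(b)⇒(c). Let $K\subseteq h(K)$, where $h=h_{x_0,R}$ and $x_0\in K$. Suppose $K\subseteq t+N(p)$. Then $\gamma(\cdot-t)$ is affine on $K$, so $K\subseteq[t,h(t)]_\gamma$ by Lemma 2.2(2). Moreover $h(t)-t=(1+R)(x_0-t)\in N(p)$, so $[t,h(t)]_\gamma\subseteq t+N(p)$. Each cone can thus be replaced by an interval.

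(c)⇒(d). Since $X$ is separable, countably many of the intervals, say $[a_j,b_j]_\gamma$, already have intersection $K$. As in the pairing argument of [10], place mass $w_j>0$ at both $a_j$ and $b_j$, with $\sum w_j(1+\gamma(a_j)+\gamma(b_j))<\infty$. Then $\phi(x)\ge\sum w_j\gamma(b_j-a_j)$, with equality exactly on $K$. □

The next result shows that finite asymmetry is essential. Without it, average distances produce solution sets that no discrete demand can even cover.

**Theorem 3.3** *Let $K$ be a nonempty bounded closed convex set that does not have finite asymmetry and whose closed affine hull has infinite codimension. There is an equivalent norm $\gamma$ such that:*

1. *$K=M(\gamma,\mu)$ for a demand $\mu$ supported on a closed curve.*
2. *Every demand $\nu$ with $K\subseteq M(\gamma,\nu)$ is atomless. In particular, $K$ lies in no metric interval.*

*Proof* We may assume $0\in K$. Choose a biorthogonal system $(e_j,e_j^*)_{j\ge1}$ with every $e_j^*$ vanishing on $K$. For $\theta\in\mathbb R/2\pi\mathbb Z$ put
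$$z(\theta)=\sum_{k=1}^2(\cos k\theta\,e_{2k-1}+\sin k\theta\,e_{2k}),\qquad q(\theta)=\sum_{k=1}^\infty a_k(\cos k\theta\,e^*_{2k-1}+\sin k\theta\,e^*_{2k}),$$
where $a_1=a_2=1/2$, all $a_k>0$, and $\sum a_k(\|e^*_{2k-1}\|+\|e^*_{2k}\|)<\infty$. For $x\in z(\theta')+K$,
$$\langle q(\theta),x\rangle=\tfrac12\big(\cos(\theta-\theta')+\cos2(\theta-\theta')\big)\in(-1,1],\tag{3}$$
with value $1$ only if $\theta=\theta'$. Call the sets $\pm(z(\theta)+K)$ *fibers*. Let $E$ be their union and $D$ its closed convex hull.

Choose $\varepsilon>0$ with $\varepsilon\|x\|\le1/2$ on $D$. The set $E^o=\{f\in X^*:|f|\le1\text{ on }E\}$ is a countable union of weak* compact metrizable sets, so it has a weak* dense sequence $(f_j)$. Define
$$\gamma_0(x)=\max\Big\{\varepsilon\|x\|,\ \max_\theta|\langle q(\theta),x\rangle|\Big\},\qquad G(x)=\gamma_0(x)+\sum_{j\ge1}\frac{\big((|\langle f_j,x\rangle|-1)^+\big)^2}{2^j(1+\|f_j\|)^2}.$$
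The function $G$ is even, convex and continuous, and $0\le G-\gamma_0\le\operatorname{dist}(\cdot,D)^2$. Let $\gamma$ be the equivalent norm with unit ball $\{G\le1\}$. Its unit sphere $\{G=1\}$ contains $E$.

At $x\in z(\theta)+K$, the maximum over the norm-compact family $\{\pm q(\theta')\}$ is attained only by $q(\theta)$. So $\gamma_0$, and hence $G$, has derivative $q(\theta)$ at $x$. The unit ball therefore has a single supporting hyperplane there:
$$\partial\gamma(x)=\{\pm q(\theta)\}\quad\text{for }x\in\pm(z(\theta)+K),\tag{4}$$
with matching signs.

*Claim: a convex subset of the unit sphere with more than one point lies in a single fiber.*

Consider a nondegenerate segment in the sphere, with direction $v$. Every summand of $G$ is affine on it. Suppose that the segment is not contained in $D$. Then it has a relative interior point $x\notin D$. The set of $f\in E^o$ with $\langle f,x\rangle>1$ and $\langle f,v\rangle\ne0$ is relatively weak* open. It is nonempty, by strict separation followed by a small perturbation. So it contains some $f_j$, and the $j$th summand is strictly convex along the segment near $x$, a contradiction.

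Hence each point $x$ of the segment lies in $D$ and satisfies $\gamma_0(x)=1$. Replacing $x$ by $-x$ if necessary, $\langle q(\theta),x\rangle=1$ for some $\theta$. By (3) and the boundedness of $E$, for each $\eta>0$ there is $C$ such that
$$\operatorname{dist}(y,z(\theta)+K)\le\eta+C(1-\langle q(\theta),y\rangle)\qquad(y\in E).$$
By convexity this extends to $D$, so $x\in z(\theta)+K$. The segment thus lies in $E$. Its points share a norming functional, so by (3) and (4) they lie in one fiber. The claim follows, and with it $N(q(\theta))=\mathbb R_+(z(\theta)+K)$.

(1) Let $\mu$ be the law of $-z(\theta)$ for uniform $\theta$. Since $q$ has mean zero, $\phi(x)\ge1$. Equality holds exactly when, for each $\theta$, there is $\lambda_\theta\ge0$ with $x+z(\theta)\in\lambda_\theta(z(\theta)+K)$. This is true for $x\in K$. Conversely, applying $e_1^*$ and $e_2^*$ shows that $(\lambda_\theta-1)(\cos\theta,\sin\theta)$ does not depend on $\theta$. So $\lambda_\theta=1$ and $x\in K$.

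(2) Let $K\subseteq M(\gamma,\nu)$ and $t\in\operatorname{supp}\nu$. By Lemmas 3.1 and 2.2(3), $K-t\subseteq N(p)$ for some $p$. The set $K$ is not contained in a line, so the claim and (4) give $p=\pm q(\theta)$ for some $\theta$. As $p$ is constant on $K$, we get $K-t\subseteq\pm\lambda(z(\theta)+K)$ for one $\lambda>0$.

The minus sign would give $K\subseteq c-\lambda K$ for some $c$, where we may enlarge $\lambda$ to exceed $1$ because $0\in K$. The contraction $x\mapsto(c-x)/\lambda$ would map $K$ into itself, and its fixed point $x_0\in K$ would satisfy $K\subseteq h_{x_0,\lambda}(K)$. This is excluded, so the sign is plus.

Thus $\gamma$ has Gâteaux derivative $q(\theta(t))$ at $-t$. Here $\theta(t)$ is the polar angle of $(\langle e_1^*,-t\rangle,\langle e_2^*,-t\rangle)\neq0$, which is continuous in $t$. Optimality of $0$ yields $\int\langle q(\theta(t)),e_j\rangle\,\nu(\mathrm dt)=0$ for all $j$. So all Fourier coefficients of nonzero order of the image of $\nu$ under $\theta(\cdot)$ vanish. That image is a multiple of Lebesgue measure, and $\nu$ has no atoms. Finally, $[a,b]_\gamma$ is the solution set for equal masses at $a$ and $b$. □

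**Example 3.2** Every infinite-dimensional $X$ contains such a set. Take a biorthogonal system $(u_j,u_j^*)$ with $\|u_j\|\to0$, and let $K$ be the closed convex hull of $0,u_2,u_4,\dots$. If $K\subseteq c-RK$, then $c\in RK$, so $\sum_j\langle u_{2j}^*,c\rangle\le R$. But $c-u_{2j}\in RK$ gives $\langle u^*_{2j},c\rangle\ge1$ for all $j$, which is impossible. Hence *the nonempty solution sets coincide with the nonempty intersections of metric intervals for every equivalent norm if and only if $\dim X<\infty$.*

## 4 Universal norms

This section treats the single norm case. We first make Theorem 3.2 explicit for convex bodies, that is, compact convex subsets of $\mathbb R^n$ with interior points.

A *regular normal* of an $n$-dimensional closed convex set is its outer Euclidean unit normal at a boundary point with only one supporting hyperplane. The set is the intersection of the corresponding half-spaces [13, Theorem 18.8]. Let $H_\gamma$ be the closure of the set of regular normals of all solid cones of $\gamma$.

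**Proposition 4.1** *A convex body $K\subset\mathbb R^n$ equals $M(\gamma,\mu)$ for some demand $\mu$ if and only if all its regular normals belong to $H_\gamma$.*

*Proof* If $K$ is a solution set, the cones in Theorem 3.2(b) are solid. So $K$ is an intersection of half-spaces with normals in $H_\gamma$. Approaching a boundary point from outside $K$ and using the compactness of $H_\gamma$, we find an outer normal in $H_\gamma$ at that point. This proves necessity.

Conversely, let $x\notin K$. Some regular normal of $K$ strictly separates $x$ from $K$, and hence so does a regular normal $v$ of a solid cone $N$ at some point $z$. Choose $y$ with $\max_K\langle v,\cdot\rangle<\langle v,y\rangle<\langle v,x\rangle$. The open sets $\operatorname{int}N-\lambda z=\lambda(\operatorname{int}N-z)$ increase with $\lambda>0$. Since $N$ has only one supporting hyperplane at $z$, their union is $\{\langle v,\cdot\rangle<0\}$. By compactness, $y-\lambda z+N$ contains $K$ for large $\lambda$, and it does not contain $x$. So (b) of Theorem 3.2 holds. □

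For a polyhedral norm, the full-dimensional solution sets are therefore exactly the polytopes whose facets are orthogonal to edges of $B^o$.

**Corollary 4.1** *A planar convex body is a solution set for some norm and some demand if and only if its regular normals form a nowhere dense subset of the circle. In particular, a disc is never a solution set in the plane.*

*Proof* The solid cones of a planar norm are sectors with disjoint interiors. The directions of their boundary rays lie in the boundary of an open subset of the circle, so $H_\gamma$ is nowhere dense.

Conversely, let $Z$ be the closure of the set of unit vectors orthogonal to a regular normal of the body. It is symmetric, nowhere dense and spans the plane. Take its convex hull as unit ball. The arcs complementary to $Z$ generate solid cones, and their endpoints are dense in $Z$. Proposition 4.1 applies. □

**Definition 4.1** An equivalent norm $\gamma$ is *universal* if every nonempty bounded closed convex subset of $X$ equals $M(\gamma,\mu)$ for some demand $\mu$.

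The following lemma adapts a standard argument from the theory of intersections of balls [6,11]. We write $\phi_\nu(x)=\int\gamma(x-t)\,\nu(\mathrm dt)$.

**Lemma 4.1** *Let $\gamma$ be an equivalent norm. Suppose that for every nonempty bounded closed convex set $K$ and every $y\notin K$ there is a demand $\nu$ with $\phi_\nu(y)>\sup_K\phi_\nu$. Then $X^*$ is separable.*

*Proof* We use $\gamma$ as the norm of $X$. Let $D$ be a countable dense set, and let $\mathcal F$ be the countable family of finite positive rational combinations of the functions $\gamma(\cdot-a)$, $a\in D$. The identity map can be approximated in $L^1(\nu;X)$ by simple functions with values in $D$. So each $\phi_\nu$ is a limit of members of $\mathcal F$, uniformly on bounded sets. For $\psi\in\mathcal F$ and $y\in D$, fix $g_{\psi,y}\in\partial\psi(y)$.

Let $\|f\|=1$ and $0<\varepsilon<1$, and put $K=\{x:\gamma(x)\le1,\ \langle f,x\rangle\le0\}$. Choose $y\in D$ with $\langle f,y\rangle>0$ and $\gamma(y)<\varepsilon$, and then $\psi\in\mathcal F$ with $\psi(y)>\sup_K\psi$. We have $\langle g_{\psi,y},x-y\rangle<0$ for all $x\in K$. Thus $g=g_{\psi,y}/\|g_{\psi,y}\|$ has norm at most $\varepsilon$ on $\ker f$. By the Hahn–Banach theorem, $\|g-\lambda f\|\le\varepsilon$ for some $\lambda$, and necessarily $|\lambda|\ge1-\varepsilon$. Hence the multiples of the countably many $g_{\psi,y}$ are dense in $X^*$. □

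**Theorem 4.1** *The space $X$ has a universal norm if and only if $X^*$ is separable and $\dim X\ne2$. In that case every equivalent norm is a limit of universal norms, uniformly on bounded sets.*

*Proof* Necessity follows from Lemma 4.1 and Corollary 4.1. In dimension one every norm is universal. So let $\dim X\ge3$, let $X^*$ be separable, and fix an equivalent norm $\|\cdot\|$ and $\varepsilon>0$.

Choose subspaces $P\subset Y$ of dimensions $2$ and $3$. We may assume that $\|\cdot\|$ is strictly convex on $Y$, by adding to it a small multiple of a Euclidean norm on $Y$ composed with a continuous projection onto $Y$.

Take a sequence $(f_j)$ dense in the dual unit sphere, with no $f_j$ vanishing identically on $P$. The plane $Y\cap\ker f_j$ meets $P$ in a line, so it contains unit vectors at arbitrarily small positive distance from $P$. We can therefore choose unit vectors $z_j\in Y\cap\ker f_j$ with
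$$0<\operatorname{dist}(z_{j+1},P)\le\tfrac12\operatorname{dist}(z_j,P).$$
For fixed $j$, all $z_i$ with $i\ne j$ are at distance at least $\frac12\operatorname{dist}(z_j,P)$ from $\pm z_j$. Let $\|g_j\|=\langle g_j,z_j\rangle=1$. By strict convexity and the compactness of the unit sphere of $Y$, there is $\varepsilon_j\in(0,\varepsilon]$ with $|\langle g_j,z_i\rangle|\le1-2\varepsilon_j$ for all $i\ne j$. Define
$$\psi_j(x)=(1+\varepsilon_j)|\langle g_j,x\rangle|+\varepsilon_j|\langle f_j,x\rangle|,\qquad\gamma(x)=\max\Big\{\|x\|,\ \sup_j\psi_j(x)\Big\}.$$
Then $\|\cdot\|\le\gamma\le(1+2\varepsilon)\|\cdot\|$. Also $\psi_j(z_j)=1+\varepsilon_j$, while $\psi_i(z_j)\le1$ for $i\ne j$. The $\psi_i$ have a common Lipschitz constant, so $z_j$ has a neighborhood $U_j$ on which $\gamma=\psi_j$ and $g_j>0$. The functional $p_j=(1+\varepsilon_j)g_j+\varepsilon_jf_j$ satisfies $p_j\le\psi_j\le\gamma$, and therefore
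$$U_j\cap\{f_j\ge0\}\ \subseteq\ N(p_j)\ \subseteq\ \{f_j\ge0\}.\tag{5}$$

Let $K$ be nonempty, bounded, closed and convex, and let $x\notin K$. By separation, the boundedness of $K$ and the density of $(f_j)$, there are $j$ and $y\in X$ with
$$\langle f_j,x\rangle<\langle f_j,y\rangle=\inf_Kf_j .$$
Put $a=y-\lambda z_j$. For large $\lambda$, the set $(K-a)/\lambda=z_j+(K-y)/\lambda$ lies in the left-hand side of (5). Thus $K\subseteq a+N(p_j)$. On the other hand $\langle f_j,x-a\rangle<0$, so $x\notin a+N(p_j)$.

By (5), $N(p_j)$ has an interior point $w$, and $K\subseteq b-N(p_j)$ when $b$ is a large multiple of $w$. Then $b-a\in N(p_j)$, and Lemma 2.2(1) shows that $[a,b]_\gamma$ contains $K$ but not $x$. So $K$ is an intersection of metric intervals, and the implication (c)⇒(d) of Theorem 3.2 completes the proof. □

**Remark 4.1** By Theorem 4.1 and Corollary 4.1, an $n$-simplex is a solution set in $\mathbb R^n$ for every $n$. Hence the ratio $n$ in Theorem 3.1(3) cannot be lowered, for any choice of $x_0\in M$.

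**Remark 4.2** In $\mathbb R^n$, $n\ge3$, universality requires unbounded demand. Suppose $T$ is bounded and $K=M(\gamma,\mu)$ is a convex body. Theorem 3.1 and Lemma 2.2(1) express $K$ through translates of cones $\pm N(p_t)$ with $N(p_t)\supseteq K-t$. Each of these cones contains a ball of fixed radius inside a fixed bounded set, so only finitely many are distinct. By the proof of Proposition 4.1, the regular normals of $K$ lie in the boundaries of finitely many polar cones. They are thus nowhere dense, and $K$ is not a Euclidean ball.

## 5 The extended model

Let $\mu_1,\dots,\mu_m$ satisfy the assumptions of Sect. 3, and put $\bar d_i(x)=\int_T\gamma_t(x-t)\,\mu_i(\mathrm dt)$ and $\overline D=(\bar d_1,\dots,\bar d_m)$. Let $\Phi$ be a monotone norm on $\mathbb R^m$, meaning that $\Phi(u)\le\Phi(v)$ whenever $|u_i|\le|v_i|$ for all $i$. Its dual norm $\Phi^o$ is also monotone. The extended model of [12] is
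$$\inf_{x\in X}\ F(x):=\Phi(\overline D(x)),\qquad(P_\Phi)$$
with solution set $M_\Phi$ and optimal value $F^*$. For $\delta\in\mathbb R^m_+$ let
$$\mu_\delta=\sum_i\delta_i\mu_i,\qquad D_\delta=\{x:F(x)=\langle\delta,\overline D(x)\rangle\}.$$

Theorem 5.1 of [12] represents $M_\Phi$ as the intersection of $D_\delta$ with subdifferentials of the conjugates of the $\bar d_i$. We replace these subdifferentials by metric intervals, so that only the scalar weights $\delta$ remain. We leave aside the case $\min F=0$, where all the demand is at one point.

**Theorem 5.1** *Let $M_\Phi\ne\emptyset$ and $F^*>0$. There is $\delta\ge0$ with $\Phi^o(\delta)=1$ such that every point of $M_\Phi$ solves the basic model for $\mu_\delta$, and the sets $J_\delta(x_0,R)$ of Definition 3.1 for that model have the following properties:*

1. *$M_\Phi=cl\,\bigcup_{R>0}\big(D_\delta\cap J_\delta(x_0,R)\big)$ for some $x_0\in M_\Phi$.*
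2. *$M_\Phi=D_\delta\cap J_\delta(x_0,R)$ whenever $x_0\in M_\Phi\subseteq h_{x_0,R}(M_\Phi)$. In $\mathbb R^n$ this applies to the centroid of $M_\Phi$ with $R=n$.*

*Proof* By monotonicity, the convex set $\{u:u\ge\overline D(x)\text{ for some }x\}$ misses the open ball $\{\Phi<F^*\}$. Separating them gives $\delta\ge0$ with $\Phi^o(\delta)=1$ and
$$F^*\le\langle\delta,\overline D(x)\rangle\le F(x)\qquad(x\in X).$$
Hence $M_\Phi=D_\delta\cap M_\delta$, where $M_\delta$ is the solution set of the basic model for $\mu_\delta$. Applying (2) to $M_\delta$ gives, for all $x_0\in M_\Phi$ and $R>0$,
$$M_\Phi\cap h_{x_0,R}(M_\Phi)\ \subseteq\ D_\delta\cap J_\delta(x_0,R)\ \subseteq\ M_\Phi .$$
This proves assertion 2. Since $M_\Phi$ is closed and convex, Lemma 2.1 gives assertion 1. □

**Theorem 5.2** *The dual $X^*$ is separable if and only if there is an equivalent norm $\gamma$ such that every nonempty bounded closed convex set equals $M_\Phi$, with $\gamma_t\equiv\gamma$, for some finite family of demands and some monotone norm $\Phi$.*

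*Proof* Suppose $\gamma$ has this property, and let $y\notin K=M_\Phi$. Choose $\delta\ge0$ with $\Phi^o(\delta)=1$ and $\langle\delta,\overline D(y)\rangle=F(y)$. Then $\phi_{\mu_\delta}(y)>F^*\ge\sup_K\phi_{\mu_\delta}$, and Lemma 4.1 applies.

For the converse, Theorem 4.1 leaves only $X=\mathbb R^2$. Use the maximum norm, and scale so that $K\subseteq[-1,1]^2$. Let $\mu_1,\dots,\mu_4$ be unit masses at $(2,0)$, $(-2,0)$, $(0,2)$ and $(0,-2)$. Then
$$\overline D(x)\ge A(x):=(2-x_1,\,2+x_1,\,2-x_2,\,2+x_2),$$
with equality on $K$. Let $\Phi$ be the monotone norm with unit ball $\{u:|u|\le A(k)\text{ for some }k\in K\}$, where absolute values and inequalities are taken by coordinates. Then $F\le1$ on $K$. Conversely, $F(x)\le1$ implies $A(x)\le A(k)$ for some $k\in K$, and so $x=k$. Finally, $\Phi(u)\ge\frac18\sum|u_i|$ gives $F\ge1$ everywhere. Thus $M_\Phi=K$. □

**Remark 5.1** In the plane, a disc is a solution set of the extended model. By Corollary 4.1 and Theorem 3.2, it is not an intersection of translated normal cones of any single norm. So the set $D_\delta$ cannot be removed from Theorem 5.1.

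## 6 Connected and convex demand

Let $X=\mathbb R^n$, let $\mu$ be a demand with support $T$, and let $K=M(\gamma,\mu)$. Suppose for now that $\dim K\ge1$. Fix $x_0$ in the relative interior of $K$, and let $V$ be the span of $K-x_0$. By Lemma 3.1 there is a continuous map $\sigma:T\to V$ with
$$\gamma(x-t)=\gamma(x_0-t)+\langle\sigma(t),x-x_0\rangle\qquad(x\in K,\ t\in T).\tag{6}$$
We have $\int\sigma\,\mathrm d\mu=0$, since $\phi$ is constant on $K$. Also $x_0\notin T$, since $\gamma(\cdot-x_0)$ is not affine on $K$.

Let $t\in T$ and $q\in\partial\gamma(x_0-t)$. The function $\gamma(\cdot-t)-\langle q,\cdot-t\rangle$ is affine and nonnegative on $K$ and vanishes at $x_0$, so it vanishes on $K$. Hence $K-t\subseteq N(q)$, and $q$ agrees with $\sigma(t)$ on $V$.

**Lemma 6.1** *We have $\sigma=0$ on $T$ in each of the following cases:*

1. *Any two points of $T$ are joined by a rectifiable path in $T$.*
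2. *$T$ is connected and $\dim K\ge n-1$.*

*Proof* Since $\sigma$ has integral zero, it suffices to show that it is constant.

(1) We differentiate along paths, as Ford [5, Theorem 1.2] does for Kantorovich potentials. Let $\Gamma$ be a Lipschitz path in $T$ and let $x\in K$. At almost every $s$, the functions $\Gamma$, $\gamma(x-\Gamma)$ and $\gamma(x_0-\Gamma)$ are all differentiable. Any $q\in\partial\gamma(x_0-\Gamma(s))$ is also a subgradient at $x-\Gamma(s)$, so the last two derivatives both equal $-\langle q,\Gamma'(s)\rangle$. By (6), the Lipschitz function $\langle\sigma\circ\Gamma,x-x_0\rangle$ is constant.

(2) Let $t\in T$ and $q\in\partial\gamma(x_0-t)$. If $K-t$ spans $\mathbb R^n$, then $N(q)$ is solid. Otherwise $K-t$ spans $V$, and $N(q)\cap V$ is a solid cone of the restriction of $\gamma$ to $V$. Both families of cones are countable. So the continuous map $\sigma$ has countable range on the connected set $T$. □

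**Corollary 6.1** *If any two points of $T$ are joined by a rectifiable path in $T$, then for every solution $y$,*
$$M(\gamma,\mu)=\{x:\gamma(x-t)=\gamma(y-t)\ \text{ for all }t\in T\}.$$

*Proof* The inclusion $\supseteq$ follows by integration. The other is trivial if the solution is unique, and follows from (6) and Lemma 6.1 otherwise. □

For squared distances, Talbut et al. [14, Lemma 3.2] obtain the same conclusion for every support, from the strict convexity of the square. For average distances it already fails for two demand points.

**Theorem 6.1** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex.*

1. *$K=M(\gamma,\mu)$ for some norm $\gamma$ and some demand $\mu$ with connected support if and only if $\dim K\le\max\{0,n-2\}$.*
2. *$K=M(\gamma,\mu)$ for some norm $\gamma$ and some demand $\mu$ with convex support if and only if $\dim K\le\max\{0,n-3\}$.*

*In both cases $\mu$ can be taken to be Lebesgue measure on a compact set, which in the second case is a convex body.*

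*Proof*

*Necessity in (1).* Suppose $\dim K\ge\max\{1,n-1\}$. By Lemma 6.1, every $q\in\partial\gamma(x_0-t)$, $t\in T$, vanishes on $V$. It has dual norm $1$ because $t\ne x_0$. So $V$ is a hyperplane and $q=\pm q_0$ for a fixed $q_0$. The sign is that of the nonzero number $\langle q_0,x_0-t\rangle$, and it is constant because $T$ is connected. Thus $\gamma$ has the same nonzero gradient at all points $x_0-t$. Then $\nabla\phi(x_0)\ne0$, a contradiction.

*Necessity in (2).* By the above, we need only exclude $\dim K=n-2\ge1$. Let $\pi$ be the quotient map onto the plane $\mathbb R^n/V$, and let $\bar\gamma$ be the quotient norm. By Lemma 6.1(1), each $q\in\partial\gamma(x_0-t)$ vanishes on $V$, so $\bar\gamma(\pi(x-t))\ge\langle q,x-t\rangle$. Maximizing over $q$ gives
$$\bar\gamma(\pi(x-t))\ge\gamma(x_0-t)+\gamma'(x_0-t;\,x-x_0)\qquad(x\in\mathbb R^n,\ t\in T),\tag{7}$$
where $\gamma'$ is the directional derivative. The right-hand side integrates to $\phi(x_0)+\phi'(x_0;x-x_0)\ge\phi(x_0)$. Since $\bar\gamma\circ\pi\le\gamma$, it follows that $\pi(x_0)$ solves the planar problem for the image of $\mu$ under $\pi$.

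The support of that image is the convex set $cl\,\pi(T)$. By part (1), $\pi(x_0)$ is its only solution. In a normed plane, the closed convex hull of the support contains a solution ([12, Theorem 3.4], which extends [15]). So $\pi(x_0)\in cl\,\pi(T)$. But (7) with $x=x_0$ gives $\bar\gamma(\pi(x_0-t))\ge\gamma(x_0-t)$, which is bounded away from zero on $T$. This is a contradiction.

*Sufficiency.* A point is the Euclidean solution for uniform demand on a ball centered at it. So let $1\le\dim K\le n-c$, where $c=2$ in case (1) and $c=3$ in case (2). We first find a strictly convex norm $\|\cdot\|$ on $\mathbb R^c$ and a compact set $S$, equal to the closure of its interior, such that:

- $S$ is connected if $c=2$ and convex if $c=3$;
- $0$ is the only solution for Lebesgue measure on $S$;
- $\min_S\|\cdot\|=1$, and this is attained at a point $s_0$ with $S\cap(-\mathbb R_+s_0)=\emptyset$.

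Uniqueness of the solution will always follow from the necessity parts.

For $c=2$, take the Euclidean norm and, in polar coordinates,
$$S=\{1\le r\le2,\ |\theta|\le\tfrac\pi2\}\cup\{1\le r\le\rho,\ \tfrac\pi2\le|\theta|\le\tfrac{3\pi}4\}.$$
Choose $\rho>1$ so that $\cos\theta$ has integral zero over $S$. The gradient of the objective then vanishes at $0$, and $s_0=(1,0)$ works.

For $c=3$, take the $\ell_4$-norm and start from area measure on the triangle $\Delta=\{s:\sum s_i=0,\ s_i\ge-\frac13\}$; compare [12, Example 3.1]. By symmetry, the unique solution lies on the line $\mathbb R(1,1,1)$. Since $\sum s_i^3=3s_1s_2s_3$ on $\Delta$, the derivative of the objective at $0$ in the direction $(1,1,1)$ is
$$-3\int_\Delta s_1s_2s_3\,\|s\|_4^{-3}\,\mathrm ds .$$
The integrand is odd, so $\Delta\cap(-\Delta)$ contributes nothing. On the rest of $\Delta$, one coordinate exceeds $\frac13$ and the other two are negative, so the integrand is positive. Thus the solution is not $0$, and it lies outside $\Delta$.

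The normalized objectives of the prisms $\Delta+[-\eta,\eta](1,1,1)$ converge uniformly to that of $\Delta$ as $\eta\to0$, so their solutions converge too. A thin prism therefore does not contain its solution. Translating and scaling it gives $S$. The ray condition holds because $S$ is convex and $0\notin S$.

Now choose affine coordinates $\mathbb R^n=\mathbb R^c\times\mathbb R^{n-c}$ with $0\in K\subset\{0\}\times\mathbb R^{n-c}$, and view $K$ as a subset of $\mathbb R^{n-c}$. Let $Q$ be the Euclidean unit ball of $\mathbb R^{n-c}$, and put $L=K+Q$. By the ray condition, there is a continuous positively homogeneous function $a:\mathbb R^c\to\mathbb R_+$ with $a=\|\cdot\|$ on $-S$ and $a(s_0)=0$. Put
$$E(w)=a(w)L-a(-w)L,\qquad B=co\,\{(w,v):\|w\|=1,\ v\in E(w)\}.$$
As $E(-w)=-E(w)$, the set $B$ is a symmetric convex body. Let $\gamma$ be its norm. Then $\gamma(w,v)\ge\|w\|$. For $w\ne0$, the strict convexity of $\|\cdot\|$ and the convexity of $E(w)$ show that equality holds exactly when $v\in E(w)$. Moreover $E(-s)\supseteq L$ for all $s\in S$, and $E(-s_0)=L$.

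For Lebesgue measure on $S\times Q$ we obtain
$$\phi(y,v)\ \ge\ \operatorname{vol}(Q)\int_S\|y-s\|\,\mathrm ds\ \ge\ \operatorname{vol}(Q)\int_S\|s\|\,\mathrm ds .$$
By continuity, both inequalities are equalities exactly when $y=0$ and $v-Q\subseteq E(-s)$ for all $s\in S$. The last condition says $v+Q\subseteq K+Q$, which is equivalent to $v\in K$. Hence $M(\gamma,\mu)=K$. □

## 7 Concluding remarks

The descriptions in Theorems 3.1 and 5.1 start from a solution that is already known; they are not a method for finding one. In finite dimension, any solution in the relative interior of the solution set will do, provided $R$ is large. For other starting points in the basic model, (2) tells exactly which part of the solution set is recovered.

Three questions remain open here. The first is to characterize, for a fixed norm and without multipliers, the solution sets that do not have finite asymmetry. Theorem 3.3 shows that discrete demands cannot detect all of them. The second is to find the convex bodies in $\mathbb R^n$, $n\ge3$, that arise from bounded demand, for which Remark 4.2 gives a necessary condition. The third concerns asymmetric gauges, where even the solution set for two demand points need not be given by metric intervals [9].

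## References

1. Comăneci, A., Plastria, F.: Breakdown points of Fermat–Weber problems under gauge distances. arXiv:2306.13424 (2023)
2. Cuong, N.D.: Dual characterizations of norm minimization problems. arXiv:2601.08153 (2026)
3. Durier, R.: The general one center location problem. Math. Oper. Res. **20**, 400–414 (1995)
4. Durier, R., Michelot, C.: Geometrical properties of the Fermat–Weber problem. Eur. J. Oper. Res. **20**, 332–343 (1985)
5. Ford, W.: Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595 (2026)
6. Giles, J.R., Gregory, D.A., Sims, B.: Characterisation of normed linear spaces with Mazur's intersection property. Bull. Aust. Math. Soc. **18**, 105–123 (1978)
7. Grünbaum, B.: Measures of symmetry for convex sets. Proc. Sympos. Pure Math. **7**, 233–270 (1963)
8. Hieu, D.H., Cuong, N.D.: Norm minimisation problems involving distances to convex sets. arXiv:2607.17276 (2026)
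9. Jahn, T., Kupitz, Y.S., Martini, H., Richter, C.: Minsum location extended to gauges and to convex sets. J. Optim. Theory Appl. **166**, 711–746 (2015)
10. Martini, H., Swanepoel, K.J., Weiss, G.: The Fermat–Torricelli problem in normed planes and spaces. J. Optim. Theory Appl. **115**, 283–314 (2002)
11. Phelps, R.R.: A representation theorem for bounded convex sets. Proc. Am. Math. Soc. **11**, 976–983 (1960)
12. Puerto, J., Rodríguez-Chía, A.M.: On the structure of the solution set for the single facility location problem with average distances. Math. Program. **128**, 373–401 (2011)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
14. Talbut, R., McCormack, A., Monod, A.: On the uniqueness of Fréchet means for polytope norms. arXiv:2603.15785 (2026)
15. Wendell, R.E., Hurter, A.P.: Location theory, dominance, and convexity. Oper. Res. **21**, 314–320 (1973)
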